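# The Price of Robustness in Sketched Learning of Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sketch replaces a database by $m$ generalized moments chosen in advance. Real data never follow a model exactly, so one wants the decoding error to be at most $A$ times the modeling error, both measured in total variation. We determine the smallest possible $A$ over all bounded moment functions and all decoders.

Consider mixtures of $K$ Gaussians in $\mathbb R^d$ with identity covariance, means of norm at most $M\in[1,\sqrt d]$, and no separation. For large $d$ and $m\ge d^{20K}$, the optimum is, up to factors depending only on $K$,
$$
\Big(\frac{\sqrt d}{t}\Big)^{K}\min\Big\{M+t,\frac{\sqrt d}{t}\Big\}^{K-1},\qquad t=\min\{\log m,\sqrt d\}.
$$
A dimension-free constant therefore takes $e^{\Theta(\sqrt d)}$ moments. On the other hand, $O_K(d)$ explicit random moments with least-squares decoding match every sketch of polynomial size, up to logarithmic factors. The lower bound holds for all $m\ge d$ and extends to models with unknown covariances.

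We also prove that every smooth $p$-parameter model with a nondegenerate sub-Gaussian score has local optimal constant of order $1+\sqrt p/\log m$, once $m$ exceeds a fixed power of $p$.

*Keywords: compressive learning, instance optimality, generalized method of moments, Gaussian mixture model.*

## 1 Introduction

Compressive learning summarizes a large training set by the averages of a few fixed functions. These averages can be accumulated on a stream and merged across machines, after which the data are discarded. Outliers can then no longer be inspected or removed, so any resistance to them has to be built into the sketch. This paper measures how much resistance a sketch of a given size can provide.

### 1.1 From information preservation to optimal robustness

Keriven, Bourrier, Gribonval and Pérez [15] estimate Gaussian Mixture Models (GMMs) from random samples of the characteristic function. Their main theoretical aim is robustness to modeling error. Their Theorem 3 bounds the decoding error in a kernel metric by the total variation distance from the data distribution to the model, plus additive terms.

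They ask for the same metric on both sides, and for the removal of the additive term that does not vanish with the sample size. Both depend on how well total variation is dominated by what the sketch measures. For one Gaussian they obtain a domination constant of order $\sqrt d$, and for mixtures they conjecture that the constant is finite.

The size of this constant is essential, since its inverse is the proportion of outliers that the method tolerates. We ask whether its growth with $d$ is due to Fourier moments, to least-squares decoding, or to sketching itself.

### 1.2 Related works

Restricted isometry guarantees for separated mixtures with known covariance, at sketch size about $K^2d$, are proved in [1, 12]. They concern Fourier sketches and their kernel metric. Instance optimality is characterized by null space properties in [4, 5], and Lemma 1 below is a version of that characterization. For bounded means, Doss, Wu, Yang and Zhou [10] show that moments of order at most $2K-1$ control statistical distances between location mixtures.

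In robust statistics, minimum distance estimators have dimension-free robustness [9], whereas locally linear estimators lose a factor that grows with the dimension [13]. Our results describe the transition between these two situations as $m$ grows. Robust streaming algorithms [7] choose their filters from the data already read, so they are not sketches in the present sense.

Hiding a moment-matched distribution in random directions is an idea of Diakonikolas, Kane and Stewart [8]. Dagan and Feldman [6] use moment matching to prove exponential lower bounds for non-adaptive statistical queries in classification. These are the closest precedents for our lower bounds on mixtures. Our bound for general models rests on Pisier's $K$-convexity inequality [18], and its converse is in the spirit of Bourgain's example showing that this inequality is sharp [3]. We also use approximation by random features [19] and the small-ball method [16].

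### 1.3 Contributions and outline

After setting up the problem in Section 2, we prove the following.

- For smooth models with a nondegenerate sub-Gaussian score, we find the local optimal constant at every size above a polynomial threshold (Section 3).
- For location GMMs we find the global optimal constant above such a threshold, jointly in the dimension, the sketch size and the radius of the means (Section 4.1). This is our main result.
- We give a sketch of size $O_K(d)$ for these GMMs that is optimal up to logarithms among sketches of polynomial size. Plain random Fourier moments share this property when $M\asymp\sqrt d$, but lose a factor of about $d^{(K-1)/2}$ when $M$ is bounded (Section 4.2).
- We extend the lower bound to noise-stable non-uniform guarantees with an additive error, and to unknown covariances (Section 4.3).

The proofs are in Appendices A–D.

## 2 An instance optimality framework

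We write $\nu(f)=\int f\,d\nu$. The total variation norm $\|\nu\|$ of a signed measure is the mass of $|\nu|$. On vectors, $\|\cdot\|$ is the Euclidean norm. A *model* $\Sigma$ is a set of at least two probability distributions, compact in total variation, and $d(P,\Sigma)=\min_{G\in\Sigma}\|P-G\|$.

A *sketch of size $m$* is a map $\mathcal A\nu=(\nu(f_j))_{j\le m}$, where the $f_j$ are bounded measurable real functions. A complex moment counts as two real ones. A *decoder* is any map $\Delta:\mathbb R^m\to\Sigma$.

**Definition 1.** Let $A(\Sigma,\mathcal A)$ be the infimum of the numbers $A\ge1$ for which some decoder satisfies
$$
\|P-\Delta(\mathcal AP)\|\le A\,d(P,\Sigma)\quad\text{for every probability distribution }P.
$$
Let $A^*(\Sigma,m)$ be the infimum of $A(\Sigma,\mathcal A)$ over sketches of size $m$.

The decoder receives exact moments and has unlimited computing power. With $V=\operatorname{span}(1,f_1,\dots,f_m)$, define
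$$
\|\nu\|_V=\sup\{\nu(f):f\in V,\ \|f\|_\infty\le1\},\qquad
D(\Sigma,V)=\sup_{G\ne G'\in\Sigma}\frac{\|G-G'\|}{\|G-G'\|_V}.
$$

**Lemma 1.** *We have $D(\Sigma,V)/4\le A(\Sigma,\mathcal A)\le3D(\Sigma,V)$. Moreover, if $\|G-G'\|_V<\delta$, there are probability distributions $P,P'$ with $\|P-G\|\le\delta$, $\|P'-G'\|\le\delta$ and $\mathcal AP=\mathcal AP'$.*

Since $D$ increases with $\Sigma$, a lower bound for one model holds for every larger model, up to an absolute factor.

## 3 Regular parametric models

**Assumption $\mathbf A(\kappa)$.** The map $\theta\mapsto P_\theta$ is continuously differentiable in total variation near $0\in\mathbb R^p$, with $p\ge2$. Its derivative at $0$ is $u\mapsto\langle u,S\rangle P_0$. Under $P_0$, the score $S$ satisfies
$$
\mathbb E\,SS^T=I,\qquad \mathbb E\,e^{\langle u,S\rangle}\le e^{\kappa^2\|u\|^2/2}\quad\text{for all }u.
$$

When the Fisher information is invertible, the first condition is only a choice of coordinates. Let $\Sigma_r=\{P_\theta:\|\theta\|\le r\}$, where the ball lies in the neighborhood above.

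**Theorem 1.** *Under Assumption $\mathbf A(\kappa)$, there are $c,C>0$ depending only on $\kappa$ such that, for all such $r>0$ and all $m\ge2$,*
$$
A^*(\Sigma_r,m)\ge c\,\frac{\sqrt p}{\log m}.
$$
*Conversely, if $m\ge p^C$ and $r$ is small enough, depending on the family, then $A^*(\Sigma_r,m)\le C(1+\sqrt p/\log m)$.*

In particular, the factor $\sqrt d$ found in [15] for one Gaussian cannot be improved by more than $\log m$, whatever the moments and the decoder. Some tail assumption is necessary: distributions on $p+1$ points are described without loss by $p$ moments.

## 4 Application to GMMs

Let $\Sigma_{K,M}$ be the set of mixtures $\sum_{k=1}^Kw_k\,\mathcal N(\mu_k,I_d)$ with $\|\mu_k\|\le M$. Weights may vanish and means may coincide. In this section and in Appendices C and D we assume
$$
1\le M\le\sqrt d,\qquad d\ge d_0(K).
$$
The constants $c,C>0$ depend only on $K$ and may change from line to line. For $1\le t\le\sqrt d$, put
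$$
\Phi(t)=\Big(\frac{\sqrt d}{t}\Big)^{K}\min\Big\{M+t,\frac{\sqrt d}{t}\Big\}^{K-1}.
$$

### 4.1 The optimal constant

**Theorem 2.** *Let $t=\min\{\log m,\sqrt d\}$. If $m\ge d^{20K}$, then*
$$
c\,\Phi(t)\le A^*(\Sigma_{K,M},m)\le C\,\Phi(t).
$$
*The lower bound holds for all $m\ge d$. More precisely, for every sketch of size $m\ge d$ there are $G,G'\in\Sigma_{K,M}$ with $\|G-G'\|\ge c$, and distributions within $C/\Phi(t)$ of $G$ and $G'$ respectively, whose sketches are equal.*

Two configurations produce the formula. When $M\le t$, the worst mixtures have their means on a short segment. When $M\ge t$, the means lie on a short arc of a large circle centered at the origin, so that $\|x\|$ carries no information.

To prove that no configuration is worse, we show that polynomials of degree $K$ interpolate stably at any $2K+1$ points of a sphere, even when the points collide (Lemma D.1).

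### 4.2 Sketches of linear size

Draw independent $\omega_j\sim\mathcal N(0,I_d/d)$ and $\lambda_j\sim\mathcal N(0,b^2)$, and let
$$
\mathcal A\nu=\frac1{\sqrt m}\Big[\int e^{i\omega_j\cdot x+i\lambda_j\|x\|^2}d\nu(x)\Big]_{j\le m}.\tag{1}
$$
This is a Fourier sketch of the augmented vector $(x,\|x\|^2)$. For $b=0$ it is the sketch of [15] with Gaussian frequencies. Its value on a Gaussian has a closed form, given in (7). Let $\Delta(z)$ minimize $\|z-\mathcal AG\|$ over $G\in\Sigma_{K,M}$.

**Theorem 3.** *Let $b=1/(M\sqrt d)$ and $m\ge C(d+\log(1/\rho))$. With probability at least $1-\rho$, simultaneously for all distributions $P$ and all $z\in\mathbb C^m$,*
$$
\|P-\Delta(z)\|\le C\,d^{K/2}M^{K-1}\big(d(P,\Sigma_{K,M})+\|z-\mathcal AP\|\big).
$$
*For $b=0$, the same holds with $d^{K-1/2}$ in place of $d^{K/2}M^{K-1}$.*

The empirical sketch $\hat z$ of $n$ independent samples satisfies $\mathbb E\|\hat z-\mathcal AP\|^2\le1/n$, so the theorem covers sampling error. Since $\Phi(t)\ge d^{K/2}M^{K-1}/t^{2K-1}$, no sketch of polynomial size improves on (1) by more than a power of $\log d$.

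The weaker bound for $b=0$ is also nearly sharp.

**Proposition 1.** *Let $\mathcal A$ sample the characteristic function at $m\ge2$ frequencies that satisfy no nontrivial integer linear relation. Then $A(\Sigma_{K,M},\mathcal A)\ge c\,(d/\log m)^{K-1/2}$.*

The hypothesis holds almost surely for frequencies drawn independently from any density. This includes the three distributions proposed in [15].

### 4.3 Non-uniform guarantees and unknown covariances

The guarantees of [15] hold with high probability for each fixed $P$, and allow an additive error. For decoders that are stable to noise, these relaxations do not avoid the lower bound.

**Theorem 4.** *Let $\Sigma\supseteq\Sigma_{K,M}$, $m\ge d$ and $A,B\ge1$. Consider a random sketch with $|f_j|\le1$ and a decoder that may depend on it. Suppose that for each $P$, with probability at least $2/3$,*
$$
\|P-\Delta(z)\|\le A\,d(P,\Sigma)+B\|z-\mathcal AP\|_\infty+\eta\quad\text{for all }z.
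$$
*If $\eta\le c$, then $A\ge c\,\Phi(\min\{\log(mB),\sqrt d\})$.*

Both lower bounds apply to the diagonal covariance model of [15] whenever it contains $\Sigma_{K,M}$. Full covariances force a large constant even when all means are zero.

**Proposition 2.** *Let $\Sigma$ consist of the mixtures of $K$ centered Gaussians with covariances between $I_d$ and $5I_d$. For $m\ge d$ and $t=\min\{\log m,\sqrt d\}$, we have $A^*(\Sigma,m)\ge c\,(d/t^2)^K$.*

**Limitations.** Our upper bounds for mixtures require a known common covariance. Their dependence on $K$ comes from compactness arguments and is not explicit. As in [15], we do not bound the running time of the ideal decoder.

## 5 Conclusion and outlooks

For location GMMs with fixed $K$, sketches of polynomial size tolerate a modeling error of order $d^{-K/2}M^{1-K}$, up to logarithms, and no more. A number of moments proportional to $d$ already reaches this limit. Random Fourier moments are nearly optimal when the means have norm of order $\sqrt d$, the scale used in the synthetic experiments of [15]. For smaller means, it pays to sketch $\|x\|^2$ together with $x$.

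**Outlooks.** The exact order for unknown covariances remains open. In particular, we do not know whether the exponent of $d$ in Proposition 2 is sharp.

## Appendix A. Definitions, preliminary results

### A.1 Results from the literature

Throughout, $g$ is a standard Gaussian vector. The norm $\|h\|_{C^k}$ is the supremum of all derivatives of $h$ of order at most $k$.

**(R1) Pisier [18, Ch. 2].** If $V$ is a normed space of dimension $n$ and $F(g)$ takes values in its unit ball, then $\mathbb E\big\|\sum_ig_i\,\mathbb E[g_iF(g)]\big\|\le C\log(n+1)$.

**(R2) Talagrand [21, §8.6].** If $S$ is as in Assumption $\mathbf A(\kappa)$, then $\mathbb E\,N(S)\le C\kappa\,\mathbb E\,N(g)$ for every seminorm $N$.

**(R3) V. Markov [20].** A real polynomial $q$ of degree at most $\tau$ with $|q|\le1$ on $[-1,1]$ satisfies $|q^{(n)}(0)|\le\tau^n$.

**(R4) Kergin interpolation [14, 17].** Given $k$ points in a fixed ball of $\mathbb R^n$ and $h\in C^{k-1}$, some polynomial of degree less than $k$ agrees with $h$ at these points and has coefficients at most $C\|h\|_{C^{k-1}}$. The constant does not depend on the points. Indeed, the interpolant is
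$$
\sum_{j<k}\int D^jh\Big(\sum_{i\le j}s_iy_i\Big)[y-y_0,\dots,y-y_{j-1}]\,ds,
$$
where the $j$-th integral is over the standard $j$-simplex.

**(R5) [2, Lemma 34].** A zero-dimensional scheme $Z\subset\mathbb P^n_{\mathbb C}$, $n\ge2$, of degree at most $2K+1$ imposes independent conditions on forms of degree $K$, unless some line meets $Z$ in degree at least $K+2$.

**(R6) [11], [21, §8.3].** A family of sets defined by a bounded number of polynomial inequalities of bounded degree, with $k$ real parameters, has VC dimension $O(k)$. If every member has probability at least $p_0$, then with probability at least $1-\rho$, a sample of size $m\ge Cp_0^{-2}(k+\log(1/\rho))$ has at least $p_0m/2$ points in every member.

### A.2 Proof of Lemma 1

The quantity $\|P-G\|_V$ depends on $P$ only through $\mathcal AP$. Let $\hat G$ minimize it over $\Sigma$. For every $G\in\Sigma$,
$$
\|G-\hat G\|\le D\|G-\hat G\|_V\le2D\|P-G\|.
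$$
Hence $A\le1+2D\le3D$.

The unit ball of $V^*$ is the closed absolutely convex hull of the point evaluations. In finite dimension, a convex set contains the interior of its closure. So if $\|G-G'\|_V<\delta$, some finitely supported signed measure $\zeta$ with $\|\zeta\|\le\delta$ agrees with $G-G'$ on $V$.

Since $1\in V$, the positive and negative parts $\zeta_\pm$ have the same mass $a\le\delta/2$. The distributions
$$
P=\frac{G+\zeta_-}{1+a},\qquad P'=\frac{G'+\zeta_+}{1+a}\tag{2}
$$
have the stated properties. Applying a decoder to their common sketch gives $\|G-G'\|\le2\delta+2A\delta\le4A\delta$. ∎

### A.3 Approximation of plane waves

**Lemma A.1.** *Let $t,L\ge1$, $0<\eta<1$, and $\mathcal B=\{x\in\mathbb R^n:\|x\|^2\le Ln\}$. There is a complex space $U$ of bounded functions vanishing outside $\mathcal B$, of dimension at most $Ce^{Ct}n^2\eta^{-5}$ with $C=C(L)$, such that the following holds. For each $\xi\in\mathbb C^n$ with $\|\xi\|\le t/\sqrt n$, some element of $U$ is within $\eta$ of $e^{i\xi\cdot x}$ on $\mathcal B$.*

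*Proof.* Let $s^2=t/n$, $\omega\sim\mathcal N(0,s^2I)$ and $\ell_\xi(\omega)=\exp((\xi\cdot\omega-\xi\cdot\xi/2)/s^2)$. Gaussian integration gives
$$
e^{s^2\|x\|^2/2}\,\mathbb E[\ell_\xi e^{i\omega\cdot x}]=e^{i\xi\cdot x},\qquad\mathbb E|\ell_\xi|^2\le e^t,\qquad\mathbb E\|\omega\|^2=t.
$$
Put $T=8e^{(L+1)t}/\eta$. Define $\tilde\ell_\xi$ by setting $\ell_\xi$ to zero when $|\ell_\xi|>T$ or $\|\omega\|>T$. Then
$$
\mathbb E|\ell_\xi-\tilde\ell_\xi|\le\mathbb E\big[|\ell_\xi|^2+|\ell_\xi|\,\|\omega\|\big]/T\le2e^t/T.
$$
The function $x\mapsto\tilde\ell_\xi e^{i\omega\cdot x}$ is bounded by $T$ and is $T^2$-Lipschitz.

Take a $T^{-3}$-net of $\mathcal B$ and a $(T^2\sqrt{Ln})^{-1}$-net of the admissible $\xi$. There are at most $\exp(Cn\log(nT))$ pairs of net points. By Hoeffding's inequality, there are $N\le CT^4n\log(nT)$ frequencies $\omega_j$ for which, at every pair, the empirical mean of $\tilde\ell_\xi e^{i\omega\cdot x}$ is within $1/T$ of its expectation. For $\xi$ in the net, it is then within $3/T$ on all of $\mathcal B$.

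Let $U$ be spanned by the functions $\mathbf 1_{\mathcal B}\,e^{s^2\|x\|^2/2}e^{i\omega_j\cdot x}$. Since $|e^{i\xi\cdot x}|\le T$ on $\mathcal B$, moving $\xi$ to the net costs at most $1/T$. The total error is at most $(e^{Lt/2}(2e^t+3)+1)/T\le\eta$. ∎

### A.4 Measures with few atoms

For a signed measure $\sigma$ on $\mathbb R^n$, write
$$
\hat\sigma(\xi)=\int e^{i\xi\cdot y}d\sigma(y),\qquad[\sigma]=\sup_{\xi\in\mathbb R^n,\ \|\xi\|\le1}|\hat\sigma(\xi)|.
$$

**Lemma A.2.** *If $\sigma$ is supported on at most $k$ points, then $|\sigma(h)|\le C(n,k)\,\|h\|_{C^{k-1}}[\sigma]$ for all $h$.*

*Proof.* Otherwise there are such measures $\sigma_i$, of norm one in the dual of $C^{k-1}$, with $[\sigma_i]\to0$.

Take a smooth partition of unity by translates of a bump supported in the unit ball. Only boundedly many of its members meet the atoms. After translating $\sigma_i$, we therefore have $|\sigma_i(h_i)|\ge c$ for some $h_i$ supported in the unit ball with $\|h_i\|_{C^{k-1}}\le1$.

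Pass to a subsequence along which each atom converges or escapes to infinity, and $\sigma_i$ converges to a tempered distribution $\Lambda$. The support of $\Lambda$ is finite, so $\hat\Lambda$ is entire. Since $\hat\Lambda$ vanishes on the open unit ball, $\Lambda=0$.

Let $q_i$ interpolate $h_i$ at the convergent atoms as in (R4). Let $\chi$ be smooth, compactly supported, and equal to one near the limits of these atoms. For large $i$ we have $\sigma_i(h_i)=\sigma_i(\chi q_i)$. This tends to zero because the $q_i$ have bounded degree and bounded coefficients, a contradiction. ∎

## Appendix B. Proof of Theorem 1

**Lower bound.** Put $\nu_u=\langle u,S\rangle P_0$ and $D=D(\Sigma_r,V)$. The second and fourth moments of $\langle u,S\rangle$ give $\|\nu_u\|\ge c\|u\|$. Since $\nu_u$ is a limit of rescaled differences of model elements, $\|\nu_u\|_V\ge c\|u\|/D$.

Choose measurably $F(g)\in V$ with $\|F(g)\|_\infty\le1$ and $\nu_g(F(g))=\|\nu_g\|_V$. Let $h_i=\mathbb E[g_iF(g)]\in V$. By linearity, then (R2), then (R1),
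$$
\frac{c\sqrt p}{D}\le\mathbb E\|\nu_g\|_V=\int\sum_iS_i(x)h_i(x)\,dP_0(x)
\le\mathbb E\Big\|\sum_iS_ih_i\Big\|_\infty
\le C\,\mathbb E\Big\|\sum_ig_ih_i\Big\|_\infty\le C\log m.
$$
Lemma 1 concludes.

**Upper bound.** For a unit vector $u$, put $Z=\langle u,S\rangle$. Since $P_0(\|S\|^2>Lp)\le1/L$,
$$
\mathbb E\big[Z\sin(\alpha Z)\mathbf 1_{\|S\|^2\le Lp}\big]\ge\alpha-\frac{\alpha^3}6\mathbb EZ^4-\alpha\sqrt{\mathbb EZ^4/L}\ge\frac{3\alpha}4
$$
for a suitable $L=L(\kappa)$ and all $0<\alpha\le c_0(\kappa)\le1$.

Apply Lemma A.1 in $\mathbb R^p$ with $t=c\log m$, $\alpha=\min\{t/\sqrt p,c_0\}$ and $\eta=\alpha/4$. As moment functions, take the real and imaginary parts of a basis of $U$, composed with $S$. If $c$ is small and $m\ge p^C$, then $t\ge1$ and there are at most $m$ of them.

The approximant of $\sin(\alpha Z)\mathbf 1_{\|S\|^2\le Lp}$ is bounded by $2$, and its integral against $\nu_u$ is at least $\alpha/2$. Hence $\|\nu_u\|_V\ge\alpha\|u\|/4$ for all $u$, while $\|\nu_u\|\le\|u\|$.

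For small $r$, continuous differentiability gives $\|P_\theta-P_{\theta'}-\nu_{\theta-\theta'}\|\le\alpha\|\theta-\theta'\|/8$ on the ball of radius $r$. Thus $D\le16/\alpha$. ∎

## Appendix C. Lower bounds for GMMs

Fix an integer $1\le\tau\le\sqrt d$, and put $\alpha=\tau/\sqrt d$ and $\beta=1/\sqrt d$. Let $\mathbb D\subset\mathbb R^2$ be the closed centered disc of radius $\sqrt d/2$. Let $W$ be a $d\times2$ standard Gaussian matrix. For $y\in\mathbb D$ and $v\ge1$, define
$$
Q_{y,v}=\mathcal N\big(Wy/\sqrt d,\ (v-\|y\|^2/d)I_d\big).
$$
Let $\mathcal E$ be the event that both singular values of $W/\sqrt d$ lie in $[1/2,2]$. Its probability is at least $0.9$.

### C.1 Sketches see only moments of low degree

**Lemma C.1.** *Let $\sigma$ be a signed measure on $\mathbb D$ that annihilates all polynomials of degree at most $\tau$. For every $v\ge1$ and every bounded real $f$,*
$$
\mathbb E_W\Big|\int Q_{y,v}(f)\,d\sigma(y)\Big|\le2^{-\tau}\|\sigma\|\,\|f\|_\infty.
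$$

*Proof.* Given $W$, draw $X\sim Q_{y,v}$ and $X'\sim Q_{y',v}$ independently. Unconditionally they are jointly Gaussian and centered, with covariances $vI$ and cross-covariance $(y\cdot y'/d)I$. The Hermite expansion of $f$ gives
$$
\mathbb E_W[Q_{y,v}(f)Q_{y',v}(f)]=\sum_{n\ge0}a_n\Big(\frac{y\cdot y'}{vd}\Big)^n,\qquad a_n\ge0,\quad\sum_na_n\le\|f\|_\infty^2.
$$
Integrate against $\sigma\otimes\sigma$. The terms with $n\le\tau$ vanish, and $|y\cdot y'|/(vd)\le1/4$. The Cauchy–Schwarz inequality concludes. ∎

Let $q$ be a polynomial of degree at most $\tau$ with $|q|\le1$ on $\mathbb D$. By (R3) on each diameter, its homogeneous parts satisfy
$$
|q_n(y)|\le(2\alpha\|y\|)^n/n!.\tag{3}
$$
Suppose $|\sigma(q)|\le\delta$ for all such $q$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\tilde\sigma$ on $\mathbb D$ with $\|\tilde\sigma\|\le\delta$ and the same moments as $\sigma$ up to degree $\tau$. We call it a *substitute* for $\sigma$.

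### C.2 Two mixtures that can be confused

**Lemma C.2.** *There are distributions $G,G'$ and a signed measure $\zeta$ of total mass zero, all functions of $W$, such that:*

1. *on $\mathcal E$, we have $G,G'\in\Sigma_{K,M}$ and $\|G-G'\|\ge c$;*
2. *$\|\zeta\|\le C/\Phi(\tau)$;*
3. *$\mathbb E_W|(G-G'-\zeta)(f)|\le C2^{-\tau}\|f\|_\infty$ for every bounded $f$.*

*Proof.* We construct a measure $\pi$ on $\mathbb D$ whose positive and negative parts are probabilities with $K$ atoms each. These parts define $G$ and $G'$, with
$$
G-G'=\int\mathcal N(Wy/\sqrt d,I)\,d\pi(y).
$$
In both cases below, the atoms have norm at most $M/2$. The first atom has weight at least $c$ in absolute value and lies at distance at least $c$ from the others. Lemma A.2, applied to a bump around that atom, gives $[\pi]\ge c$.

On $\mathcal E$, every point of the unit disc equals $W^T\omega/\sqrt d$ for some $\|\omega\|\le2$. Comparing characteristic functions gives $\|G-G'\|\ge e^{-2}[\pi]$. This proves claim 1.

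**Case $M\ge\tau$: an arc.** Let $R=\min\{M,1/\alpha\}/4$ and $s=1/(8KR)\le1/(2K)$. Write
$$
\prod_{|l|<K}(Z-e^{ils})=(Z-1)\prod_{l=1}^{K-1}(Z^2-2Z\cos ls+1)=\sum_{j=0}^{2K-1}c_jZ^j.
$$
The cosines are positive, so the $c_j$ alternate in sign. They sum to zero, $|c_0|=1$, and $\sum_j|c_j|\le2^{2K-1}$. Let $\pi$ give weight $2c_j/\sum_i|c_i|$ to the point of radius $R$ and polar angle $\vartheta=js$.

The product formula gives $\pi(e^{il\vartheta})=0$ for $|l|<K$, and $|\pi(e^{il\vartheta})|\le C(|l|/R)^{2K-1}$ for $|l|\ge K$. On the circle, $q_n$ is a trigonometric polynomial of degree at most $n$, whose Fourier coefficients are bounded by (3). Since $\alpha R\le1$,
$$
|\pi(q)|\le C\sum_{n\ge K}(2n+1)\Big(\frac nR\Big)^{2K-1}\frac{(2\alpha R)^n}{n!}\le\frac{C\alpha^K}{R^{K-1}}\le\frac C{\Phi(\tau)}.
$$
Let $\tilde\pi$ be a substitute for $\pi$, and let $v=1+R^2/d$. Then $G-G'=\int Q_{y,v}\,d\pi$. Take $\zeta=\int Q_{y,v}\,d\tilde\pi$. Claim 2 is immediate, and claim 3 is Lemma C.1 for $\pi-\tilde\pi$.

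**Case $M<\tau$: a segment.** On the first coordinate axis, take
$$
\pi=2^{2-2K}\sum_{j=0}^{2K-1}(-1)^j\binom{2K-1}{j}\delta_{j/(4K)}.\tag{4}
$$
This measure annihilates all polynomials of degree at most $2K-2$. We have $G-G'=\int Q_{y,1+\|y\|^2/d}\,d\pi$. The second index now varies with $y$, so we interpolate in it.

For complex $u$ with $\operatorname{Re}u>0$, the analytic continuation of the density of $\mathcal N(\mu,uI_d)$ has $L^1$ norm $(|u|/\operatorname{Re}u)^{d/2}$. This is bounded within distance $\beta$ of the interval $[3/4,2]$. Cauchy's estimate gives
$$
\|\partial_s^aQ_{y,1+s/d}\|\le C\beta^a\qquad(y\in\mathbb D,\ 0\le s\le K,\ a\le K).
$$
Let $Q_y^{[a]}$ be the $a$-th forward difference of $s\mapsto Q_{y,1+s/d}$ at $0$, with unit step. Then $\|Q_y^{[a]}\|\le C\beta^a$ on $\mathbb D$. On the support of $\pi$, Newton's interpolation formula reads
$$
Q_{y,1+\|y\|^2/d}=\sum_{a<K}\binom{\|y\|^2}{a}Q_y^{[a]}+\mathcal R_y,\qquad\|\mathcal R_y\|\le C\beta^K.
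$$
The measure $\sigma_a=\binom{\|y\|^2}{a}\pi$ annihilates polynomials of degree less than $2K-1-2a$. By (3), it has a substitute $\tilde\sigma_a$ of norm at most $C\alpha^{2K-1-2a}$. Set
$$
\zeta=\sum_{a<K}\int Q_y^{[a]}\,d\tilde\sigma_a+\int\mathcal R_y\,d\pi.
$$
Since $\beta=\alpha/\tau\le\alpha$,
$$
\|\zeta\|\le C\alpha\max\{\alpha^2,\beta\}^{K-1}\le C/\Phi(\tau).
$$
Finally, $G-G'-\zeta=\sum_a\int Q_y^{[a]}\,d(\sigma_a-\tilde\sigma_a)$. This is a linear combination, with bounded coefficients, of boundedly many measures covered by Lemma C.1. Each has total mass zero, so $\zeta$ does too, and claim 3 follows. ∎

### C.3 Proofs of the lower bounds

Take $\tau=\lceil\log_2((m+1)Bd^K)\rceil$, with $B=1$ except in Theorem 4. Since $m\ge d$, we have $\tau\asymp\log(mB)$. If $\tau>\sqrt d$, the claimed bounds are of constant order and hold trivially. So assume $\tau\le\sqrt d$. Note that $\Phi\le d^K$, and that $\Phi$ changes by a bounded factor when its argument does.

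*Theorem 2, lower bound.* Let $(h_i)$ be an Auerbach basis of $(V,\|\cdot\|_\infty)$. Then $\|h_i\|_\infty=1$ and $\|\nu\|_V\le\sum_i|\nu(h_i)|$ for every $\nu$. By Lemma C.2,
$$
\mathbb E_W\|G-G'\|_V\le C/\Phi(\tau)+C(m+1)2^{-\tau}\le C/\Phi(\tau).\tag{5}
$$
Some $W\in\mathcal E$ satisfies this bound with twice the constant. Lemma 1 gives both assertions. ∎

*Theorem 4.* Draw $W$ independently of the sketch, and define $P,P'$ by (2) with $\zeta$ from Lemma C.2. Claim 3 and Markov's inequality give $B\|\mathcal AP-\mathcal AP'\|_\infty\le Cd^{-K}$ with probability at least $0.9$. The guarantees for $P$ and for $P'$ hold together with probability at least $1/3$.

These two events and $\mathcal E$ therefore intersect. On the intersection, take $z=\mathcal AP$ in both guarantees to obtain
$$
c\le\|G-G'\|\le C(A+1)/\Phi(\tau)+Cd^{-K}+2\eta.
$$
For small $\eta$ this forces $A\ge c\,\Phi(\tau)$. ∎

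*Proposition 2.* Let $e_j\in\mathbb R^2$ be the unit vector of angle $j\pi/(2K)$. For $r>0$, put
$$
\sigma_r=\frac1{2K}\sum_{j=0}^{4K-1}(-1)^j\delta_{re_j},\qquad\nu_r=\int\mathcal N(Wy/\sqrt d,I)\,d\sigma_r(y).
$$
The measure $\sigma_r$ annihilates polynomials of degree less than $2K$. If $\alpha r\le1/2$, it lives on $\mathbb D$ and by (3) has a substitute of norm at most $C(\alpha r)^{2K}$. Lemma C.1 with $v=1+r^2/d$ and the argument for (5) give
$$
\mathbb E_W\|\nu_r\|_V\le C(\alpha r)^{2K}+Cd^{-K}.
$$
This also holds for $\alpha r>1/2$, since $\|\nu_r\|\le2$.

Average over $r$ distributed as the absolute value of a standard Gaussian. The average of $\nu_r$ is
$$
\bar\nu=\frac1K\sum_{j<2K}(-1)^j\,\mathcal N(0,I+We_je_j^TW^T/d),
$$
and $\mathbb E_W\|\bar\nu\|_V\le C\alpha^{2K}$. On $\mathcal E$, the measure $\bar\nu$ is a difference of two elements of $\Sigma$.

The average $\bar\sigma$ of $\sigma_r$ is a nonzero measure that depends only on $K$ and has an entire Fourier transform. Hence $\|\bar\nu\|\ge e^{-2}[\bar\sigma]\ge c$ on $\mathcal E$, and Lemma 1 concludes. ∎

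### C.4 Proof of Proposition 1

By Kronecker's theorem, the vectors $(e^{i\omega_j\cdot x})_j$, $x\in\mathbb R^d$, are dense in the torus. Hence $\|\nu\|_V=\max_j|\hat\nu(\omega_j)|$ whenever $\nu$ has total mass zero.

By concentration on the sphere, some unit vector $u$ satisfies $|u\cdot\omega_j|\le C\sqrt{(\log m)/d}\,\|\omega_j\|$ for all $j$. Place the measure (4) along $u$ and convolve it with $\mathcal N(0,I)$. The result $\nu$ is a difference of two elements of $\Sigma_{K,M}$, with $\|\nu\|\ge c$ and
$$
|\hat\nu(\omega_j)|\le C|u\cdot\omega_j|^{2K-1}e^{-\|\omega_j\|^2/2}\le C\big((\log m)/d\big)^{K-1/2}.
$$
Lemma 1 concludes. ∎

## Appendix D. Upper bounds for GMMs

### D.1 Stable interpolation on a sphere

**Lemma D.1.** *Take at most $2K+1$ points on the unit sphere of $\mathbb R^n$, $n\ge2$, and a function $h\in C^{2K}(\mathbb R^n)$. Some polynomial of degree at most $K$ agrees with $h$ at these points and has coefficients at most $C(n,K)\|h\|_{C^{2K}}$.*

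*Proof.* We claim that every real measure $\sigma$ supported on at most $2K+1$ points of the sphere satisfies
$$
\max_{|J|\le2K}|\sigma(x^J)|\le C\max_{|J|\le K}|\sigma(x^J)|.
$$
Otherwise, take a sequence $\sigma_i$ with left side equal to one and right side tending to zero. By (R4), $\sigma_i(q)$ is bounded for each polynomial $q$. A subsequence therefore converges on all polynomials to a functional $\Lambda\ne0$ that vanishes in degree at most $K$.

The bilinear form $\Lambda(qq')$ on $\mathbb C[x]$ is a limit of forms of rank at most $2K+1$, so its rank is also at most $2K+1$. Its kernel $\mathcal I$ is an ideal of codimension at most $2K+1$. This ideal is invariant under conjugation and contains $\sum_ix_i^2-1$. Let $Z$ be the scheme it defines.

Suppose a line $\ell$ meets $Z$ in degree at least $K+2\ge3$. Then the quadratic $\sum_ix_i^2-1$ vanishes identically on $\ell$. A real sphere contains no line, so $\ell\ne\bar\ell$. The conjugate line also meets $Z$ in degree at least $K+2$, and $\ell\cap\bar\ell$ has degree at most one. Thus $\deg Z\ge2K+3$, which is impossible.

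By (R5), polynomials of degree at most $K$ map onto $\mathbb C[x]/\mathcal I$. The functional $\Lambda$ vanishes on these polynomials and on $\mathcal I$, so $\Lambda=0$. This contradiction proves the claim.

The claim and (R4) give $|\sigma(h)|\le C\|h\|_{C^{2K}}\max_{|J|\le K}|\sigma(x^J)|$ for all $\sigma$ supported on the given points. By Hahn–Banach, there are coefficients with $\sum_J|c_J|\le C\|h\|_{C^{2K}}$ such that $\sigma(h)=\sum_{|J|\le K}c_J\sigma(x^J)$ for all these $\sigma$. Taking $\sigma$ to be a Dirac mass shows that $\sum_Jc_Jx^J$ interpolates $h$. ∎

### D.2 Lifting the means to a paraboloid

Write a difference of two elements of $\Sigma_{K,M}$ as $\nu=\int\mathcal N(y,I)\,d\pi(y)$. The measure $\pi$ has at most $2K$ atoms, of norm at most $M$. They lie in a subspace $E$ of dimension $2K$, in which we apply Lemma A.2.

Along $E$, the derivatives of order at most $2K$ of $y\mapsto\mathcal N(y,I)(f)$ are bounded by $C\|f\|_{L^2(\mathcal N(y,I))}$. Multiply this function by a smooth cutoff that equals one for $\|y\|\le\sqrt d$ and vanishes for $\|y\|\ge2\sqrt d$. Lemma A.2 gives
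$$
|\nu(f)|\le C[\pi]\sup_{\|y\|\le2\sqrt d}\|f\|_{L^2(\mathcal N(y,I))},\qquad\text{and in particular}\quad\|\nu\|\le C[\pi].\tag{6}
$$

**Lemma D.2.** *Let $0<\alpha\le1$ and $0\le b\le\alpha/M$. Let $\sigma$ be the image of $\pi$ under $\Psi(y)=(\alpha y,b\|y\|^2)\in E\times\mathbb R$. Then*
$$
[\sigma]\ge c\,\alpha\max\{\alpha^2,b\}^{K-1}[\pi].
$$

*Proof.* Apply Lemma A.2 to $\sigma$ and the functions $(u,r)\mapsto e^{i\xi\cdot u/\alpha}$ with $\|\xi\|\le1$. This gives $[\sigma]\ge c\alpha^{2K-1}[\pi]$. It remains to prove $[\sigma]\ge c\alpha b^{K-1}[\pi]$ when $b>0$.

Multiply an exponential attaining $[\pi]$ by a partition of unity. This yields a function $h$ with $|\pi(h)|\ge c[\pi]$ and $\|h\|_{C^{2K}}\le1$, supported in a unit ball whose center satisfies $\|y_0\|\le2M$. Put $z=y-y_0$, and map $E$ into the unit sphere of $E\times\mathbb R$ by
$$
s(z)=\frac{(2z,\ \|z\|^2-1)}{1+\|z\|^2}.
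$$
On the sphere, the function $h/(1+\|z\|^2)^K$ vanishes near the pole $(0,1)$. It extends to $E\times\mathbb R$ with bounded $C^{2K}$ norm. By Lemma D.1, a polynomial $q_0$ of degree at most $K$, with bounded coefficients, interpolates it at the images of the atoms and at the pole.

Now $(1+\|z\|^2)^Kq_0(s(z))=q(z,\|z\|^2)$, where $q(z,r)$ has degree at most $K$ and bounded coefficients. This expression agrees with $h$ at every atom. The coefficient of $r^K$ in $q$ is $q_0(0,1)=0$. So every monomial $z^Jr^a$ of $q$ has $|J|+a\le K$ and $a\le K-1$. Since $b\le\alpha\le1$, this implies $\alpha^{|J|}b^a\ge\alpha b^{K-1}$. Hence
$$
\alpha b^{K-1}q(z,\|z\|^2)=H(\alpha z,b\|z\|^2)
$$
for a polynomial $H$ with bounded coefficients.

Multiply $H$ by a fixed smooth, compactly supported function equal to one on the ball of radius $2$. This changes no value at an atom: either $\|z\|\le1$, or the value is already zero.

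Finally, $(\alpha z,b\|z\|^2)$ is an affine function of $\Psi(y)$. Its linear part is bounded because $b\|y_0\|/\alpha\le2$. Thus $\alpha b^{K-1}\pi(h)$ is the integral against $\sigma$ of a function with bounded $C^{2K-1}$ norm. Lemma A.2 concludes. ∎

The quantity $[\sigma]$ is accessible from the data through the Gaussian integral
$$
\int e^{i\omega\cdot x+i\lambda\|x\|^2}d\mathcal N(y,I)(x)=(1-2i\lambda)^{-d/2}\exp\frac{i\omega\cdot y+i\lambda\|y\|^2-\omega\cdot\omega/2}{1-2i\lambda}.\tag{7}
$$
It is valid for complex $\omega$ and $\lambda$ with $\operatorname{Re}(1-2i\lambda)>0$.

### D.3 Proof of the upper bound in Theorem 2

**The sketch.** For a small absolute constant $c_1$, let
$$
t_0=\min\{c_1\log m,\sqrt d\},\qquad\alpha=t_0/\sqrt d,\qquad b=\alpha/\max\{M,t_0\}\le1/\sqrt d.
$$
We have $t_0\ge1$ because $d$ is large. Apply Lemma A.1 with $n=d$, $t=t_0$, $L=16$ and $\eta=d^{-K}$. Split $\mathcal B$ into shells of width at most $d^{-K}$.

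As moment functions, take the real and imaginary parts of a basis of $U$, multiplied by the indicators of the shells. Their number is at most $Ce^{Ct_0}d^{6K+3}\le\sqrt m\,d^{10K}\le m$.

**Domination.** Lemma D.2 gives $[\sigma]\ge c[\pi]/\Phi(t_0)$. Let $(\xi',\xi'')\in E\times\mathbb R$ attain $[\sigma]$. Put $\omega=\alpha\xi'$, $\lambda=b\xi''$, and
$$
\varphi(x)=\exp\frac{i\omega\cdot x+i\lambda\|x\|^2}{1+2i\lambda}.
$$
Applying (7) with parameters $(\omega,\lambda)/(1+2i\lambda)$ gives
$$
\mathcal N(y,I)(\varphi)=(1+2i\lambda)^{d/2}\,e^{-\|\omega\|^2/(2+4i\lambda)}\,e^{i\omega\cdot y+i\lambda\|y\|^2}.
$$
Hence $|\nu(\varphi)|\ge e^{-1/2}[\sigma]$.

We also have $|\varphi(x)|\le\exp(2\|x\|/\sqrt d+2\|x\|^2/d)$. For $\|y\|\le2\sqrt d$, the fourth moment of $\varphi$ under $\mathcal N(y,I)$ is therefore bounded, while $\mathcal B^c$ has probability at most $e^{-cd}$. By (6), $|\nu(\varphi\mathbf 1_{\mathcal B^c})|\le Ce^{-cd}[\pi]$.

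On $\mathcal B$, the function $\varphi$ is a product of two factors bounded by $C$. One is a plane wave with complex frequency of norm at most $\alpha$. The other is a $C$-Lipschitz function of $\|x\|$. Approximate the first by an element of $U$, and the second by a constant on each shell. This gives a function $f$ with real and imaginary parts in $V$ such that $\|f\|_\infty\le C$ and $\|f-\varphi\mathbf 1_{\mathcal B}\|_\infty\le Cd^{-K}$.

Since $\Phi(t_0)\le d^{K-1/2}$ and $d$ is large, (6) yields
$$
\|\nu\|_V\ge c|\nu(f)|\ge\Big(\frac c{\Phi(t_0)}-Cd^{-K}\Big)[\pi]\ge\frac{c\|\nu\|}{\Phi(t_0)}.
$$
As $t_0\asymp t$, Lemma 1 concludes. ∎

### D.4 Proof of Theorem 3

Use Lemma D.2 with $\alpha=1/\sqrt d$ and the given $b$. Rescale $\nu\ne0$ so that $[\sigma]=1$. Since $M\le\sqrt d$, the atoms of $\sigma$ lie in the ball of radius $2$.

By Lemma A.2 with a cutoff, the entire function $\hat\sigma$ is bounded by $C$ on the complex ball of radius $2$. By Cauchy's estimates, it is $C$-Lipschitz on the complex unit ball. On that ball it is also within $1/8$ of its Taylor polynomial $F$ of some degree depending only on $K$.

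Write one random frequency as $(\omega,\lambda)=(\alpha g,bh)$, with $(g,h)$ standard Gaussian in $\mathbb R^{d+1}$. Let $\xi=(g_E,h)$, where $g_E$ is the projection of $g$ on $E$. Consider the event
$$
\mathcal S_\nu=\{\|\xi\|\le1,\ \ \|g\|^2\le2d,\ \ |F(\xi)|\ge1/2\}.
$$
The Lipschitz bound and $[\sigma]=1$ show that $|\hat\sigma|\ge5/8$ on a subset of the real unit ball of volume at least $c$. Since $\mathbb P(\|g\|^2>2d)\le e^{-cd}$, the event $\mathcal S_\nu$ has probability at least $p_0(K)>0$.

On $\mathcal S_\nu$ we have $|\lambda|\le1/\sqrt d$, so $|\hat\sigma(\xi/(1-2i\lambda))-\hat\sigma(\xi)|\le1/8$ for large $d$. By (7),
$$
\big|\nu(e^{i\omega\cdot x+i\lambda\|x\|^2})\big|\ge e^{-d\lambda^2-\|\omega\|^2/2}\,\Big|\hat\sigma\Big(\frac\xi{1-2i\lambda}\Big)\Big|\ge\frac{e^{-2}}4.
$$

The events $\mathcal S_\nu$ are defined by three polynomial inequalities of degree at most $C$. Their parameters are the atoms and weights of $\pi$ and an orthonormal basis of $E$, at most $Cd$ real numbers in all. By (R6), with probability at least $1-\rho$, every $\mathcal S_\nu$ contains at least $p_0m/2$ of the $m$ draws.

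Undoing the rescaling, and using Lemma D.2 and (6), we obtain simultaneously for all $\nu$
$$
\|\mathcal A\nu\|\ge c[\sigma]\ge c\,d^{-1/2}\max\{1/d,b\}^{K-1}\|\nu\|.\tag{8}
$$
Let $G\in\Sigma_{K,M}$ be closest to $P$. The moment functions have modulus one, so $\|\mathcal A(P-G)\|\le\|P-G\|$. By the definition of $\Delta$,
$$
\|\mathcal A(G-\Delta(z))\|\le2\|z-\mathcal AG\|\le2\|z-\mathcal AP\|+2\|P-G\|.
$$
Inequality (8) for $\nu=G-\Delta(z)$ and the triangle inequality give both assertions. ∎
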